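# The Facility Location Problem beyond Convex and Concave Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized facility location problem, the cost of a facility is a function of its number of clients. Hajiaghayi, Mahdian and Mirrokni solved the problem exactly for convex functions, and approximated it for functions within a factor $c$ of concave. Assuming P ≠ NP, we determine exactly how far the first result extends. Suppose a function lies strictly above one of its chords at all interior points, and there are at least two such points. Then the problem is NP-hard in the Euclidean plane and APX-hard in general metrics, even if every facility has this one function. If no function has such a chord, we solve the problem in polynomial time. For the second result, we show that for every rational $c>1$ the metric problem is NP-hard to approximate below an explicit factor $\rho(c)$. This factor exceeds the threshold $1.463\ldots$ of the concave case and tends to $1+2/e$. For non-metric connection costs, the best possible factor is $(1+o(1))\,c\ln n$.

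## 1 Introduction

In the facility location problem, every client must be assigned to a facility. We pay a connection cost for each client and a fixed cost for each facility that is used. For metric connection costs, the best factor achievable in polynomial time is now known. Unless P = NP, it is the root $\alpha_*=1.463\ldots$ of $\alpha=1+2e^{-\alpha}$ [4, 9, 11, 17].

Hajiaghayi, Mahdian and Mirrokni [10] let the cost of a facility be an arbitrary function of its load. They reduce the concave case to the classical problem, and the convex case to bipartite matching. For functions within a factor $c$ of a concave function, they lose an extra factor $c$. Later, Mahdian and Pál [16] gave a constant factor for all nondecreasing functions.

The main result of this paper is a lower bound, with a matching algorithm, that marks the limit of the result on convex functions. Convexity can be weakened in exactly one way: we may add arbitrary nonnegative surcharges at a set of loads of which no two are consecutive. Every other function makes the problem hard on its own.

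The closest earlier work concerns *general factors*, that is, subgraphs in which the degree of each vertex lies in a prescribed set. Finding one is NP-hard if the sets may skip two consecutive values, and takes polynomial time otherwise [2, 15]. Dudycz and Paluch [5] solved the edge-weighted version, and Kobayashi [14] gave another proof and a generalization. Shao and Živný [19] gave a strongly polynomial algorithm for a special family of sets. Convex degree costs are treated in [1, 3]. To our knowledge, these results do not cover finite surcharges of varying heights, and no classification of cost functions was known. Our reduction follows the classical hardness argument by exact covers, and our algorithm uses the local optimality theorem of [5, 14].

We also study the factor $c$. In the metric case we adapt the reductions of Guha and Khuller [9] and Jain, Mahdian and Saberi [13] to show that some loss is necessary for every $c>1$. In the non-metric case the whole factor $c$ is necessary. It follows that the factor $\ln n$ stated in [10, Theorem 6] for arbitrary functions cannot be achieved unless P = NP. We do not settle whether arbitrary functions admit a constant factor in metrics.

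Section 2 defines the problem and the class of functions. Section 3 proves the lower bound, and Section 4 gives the algorithm. Sections 5 and 6 treat functions close to concave, with metric and with general connection costs.

## 2 The problem

An instance of the *generalized facility location* problem has a set of facilities, a set of $n$ clients, and connection costs $c_{ij}\ge 0$. Each facility $i$ has a function $f_i:\mathbb N\to\mathbb N$, given by its values on $\{0,\dots,n\}$. A solution assigns each client $j$ to a facility $\psi(j)$. If $x_i$ is the *load* of $i$, that is, its number of clients, the solution costs
$$\sum_j c_{\psi(j)j}+\sum_i f_i(x_i).$$

For $a<b$, the *chord* of $f$ on $[a,b]$ is the affine function that agrees with $f$ at $a$ and $b$.

**Definition 1.** *An interval $[a,b]$ is a* wide bump *of $f$ if $b-a\ge3$ and $f$ is strictly above its chord on $[a,b]$ at every integer $x$ with $a<x<b$. A function with no wide bump is* nearly convex.

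**Proposition 1.** *A function $f$ on $\{0,\dots,n\}$ is nearly convex if and only if $f=g+h$, where $g$ is a real convex function, $h\ge0$, and $h$ is not positive at two consecutive points.*

*Proof.* Suppose $f$ is nearly convex, and let $g$ be its lower convex envelope. The two functions agree at $0$ and $n$. Between two successive points where they agree, $g$ is a chord of $f$. These points are therefore at distance at most 2, and $h=f-g$ has the required form.

Conversely, let $f=g+h$ and $b-a\ge3$. Some $x$ with $a<x<b$ has $h(x)=0$. At this point $f$ is at most the chord of $g$ on $[a,b]$, which is at most the chord of $f$. □

For example, $\lceil x/2\rceil$ is nearly convex. So is every function that equals $x^2$ at even loads and is at least $x^2$ at odd loads.

We call $x$ a *peak* of $f$ if $2f(x)>f(x-1)+f(x+1)$. The algorithm uses the following two properties.

**Lemma 1.** *Let $f$ be nearly convex.*

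1. *Let $\ell$ be affine, and let $a<b$ be successive elements of $\{x:f(x)\le\ell(x)\}$. Then either $b=a+1$, or $b=a+2$ and $a+1$ is a peak.*
2. *If $x-1$ and $x+1$ are peaks, then $2f(x)\le f(x-2)+f(x+2)$.*

*Proof.* In the first statement, the chord on $[a,b]$ is at most $\ell$ on this interval, and $f>\ell$ at every interior integer. Hence $b-a\le2$, and an interior integer, if there is one, is a peak.

If the second statement fails, $f$ is strictly above its chord on $[x-2,x+2]$ at $x$. Since $f(x\pm1)>\frac12\big(f(x)+f(x\pm2)\big)$, it is also strictly above this chord at $x\pm1$. This is a wide bump. □

## 3 The lower bound

In this section we fix a function $f:\mathbb N\to\mathbb N$ with a wide bump $[a,b]$, and give this function to every facility. Nothing is assumed about $f$ outside the bump.

Let $k=b-a$, let $\ell$ be the chord on $[a,b]$, and let $\sigma$ be its slope. Put
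$$\eta=\min_{a<x<b}\big(f(x)-\ell(x)\big)>0,\qquad A=f(a)+f(b)+|\sigma|,$$
and fix an integer $M\ge 2A+\eta$. If $x$ is at distance $t\ge1$ from $[a,b]$, then $\ell(x)\le At$. Since $f\ge0$, we get
$$f(x)-\ell(x)\ge -A\cdot\operatorname{dist}(x,[a,b])\qquad\text{for all }x\in\mathbb N. \tag{1}$$

**Definition 2.** *A* layout *is a bipartite graph between facilities and* groups. *Each group has a positive integer size, and the sizes of the groups adjacent to any one facility add up to $k$. An* exact cover *is a set of facilities that contains exactly one neighbor of each group.*

We turn a layout into an instance as follows. A group of size $s$ consists of $s$ clients, which are *near* the facilities adjacent to the group. Each facility also gets $a$ *private* clients, which are near that facility only. The connection costs *realize* the layout if there are numbers $r_j$ such that $c_{ij}=r_j$ when $j$ is near $i$, and $c_{ij}\ge r_j+M$ otherwise.

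Since $\ell$ is affine and the loads add up to $n$, the number
$$K=\sum_j r_j+\sum_i\ell(x_i)$$
is the same for all solutions. In a given solution, a client is *displaced* if it is not near its facility. A facility is *partial* if its load is strictly between $a$ and $b$.

**Lemma 2.** *Suppose the connection costs realize the layout. A solution with $z$ displaced clients and $p$ partial facilities costs at least $K+\eta(z+p)$. A solution of cost at most $K$ exists if and only if the layout has an exact cover.*

*Proof.* Exactly $b$ clients are near each facility. Thus a load exceeds $b$ by at most the number of displaced clients that the facility receives. A load falls short of $a$ by at most the number of private clients that the facility loses, and these clients are displaced. Therefore $\sum_i\operatorname{dist}(x_i,[a,b])\le2z$. By (1), the cost is at least
$$K+Mz-2Az+\eta p\ \ge\ K+\eta(z+p).$$

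A solution of cost at most $K$ has $z=p=0$. Each facility then serves its private clients, together with either all or none of the clients in its adjacent groups. The facilities of load $b$ form an exact cover. Conversely, an exact cover gives a solution with no displaced client and all loads in $\{a,b\}$, and this solution costs $K$. □

We reduce from three-dimensional matching. The input consists of disjoint sets $X,Y,Z$ of size $q$ and a family of triples in $X\times Y\times Z$. A perfect matching is a set of $q$ disjoint triples. We use three known facts.

- There are constants $\Delta$ and $\epsilon_0>0$ for which the following is NP-hard [18]. Given an instance in which each element lies in at most $\Delta$ triples, distinguish the case that there is a perfect matching from the case that every matching has at most $(1-\epsilon_0)q$ triples.
- Deciding whether there is a perfect matching is NP-hard when the incidence graph of elements and triples is planar and has maximum degree 3 [6].
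- A planar graph of maximum degree 3 can be drawn in polynomial time on a grid of polynomial size, with vertices at grid points and edges along internally disjoint grid paths [21].

**Theorem 1.** *Let $f:\mathbb N\to\mathbb N$ be any fixed function that is not nearly convex. Consider the instances in which every facility has cost function $f$.*

1. *There is $\delta>0$, depending on $f$, such that approximating the metric problem within $1+\delta$ is NP-hard.*
2. *Solving the problem exactly is NP-hard when the connection costs are distances in the Euclidean plane.*

*Proof.* Make a facility for each triple and a group for each element. The groups of $X$ and $Y$ have size 1, and those of $Z$ have size $k-2\ge1$. The incidence graph is then a layout, and its exact covers are the perfect matchings.

For the first statement, put each client at distance $M$ from its near facilities and $3M$ from the others. Put any two clients, and any two facilities, at distance $2M$. This is a metric that realizes the layout. If there is a perfect matching, the optimum is $K$. There are at most $\Delta q$ facilities, so $|K|=O(q)$, with a constant depending on $f$.

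Now take any solution. Call a facility *clean* if it is not partial, receives no displaced client, and loses no private client. At most $2z+p$ facilities are not clean. A clean facility has load $a$ or $b$, and the clean facilities of load $b$ correspond to disjoint triples. Each facility is near exactly one client of $X$. Hence at least $q-z-(2z+p)$ clients of $X$ are served by clean facilities, which are distinct and have load $b$.

If every matching has at most $(1-\epsilon_0)q$ triples, it follows that $z+p\ge\epsilon_0q/3$. By Lemma 2, the solution costs at least $K+\eta\epsilon_0q/3$. This proves the first statement.

For the second statement, draw the planar incidence graph on a grid and enlarge the drawing by a factor 10. Place each group and each facility at its vertex. Consider an edge from a group $G_0$ of size $s$ to a facility $T$. It is drawn as a path whose length $L$ is a multiple of 10.

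Place new facilities $W_1,\dots,W_{L-2}$ on this path, at distances $1,2,3,4,6,7,\dots,L-1$ from $G_0$ along the path. Write $W_{L-1}=T$. For $1\le t\le L-2$, place a new group $G_t$ at the midpoint of $W_t$ and $W_{t+1}$. It has size $k-s$ if $t$ is odd, and $s$ if $t$ is even. Replace the edge by the path
$$G_0,\ W_1,\ G_1,\ W_2,\ \dots,\ G_{L-2},\ W_{L-1}.$$

Since $L-2$ is even, the result is again a layout. An exact cover contains exactly one of $W_t$ and $W_{t+1}$ for each $t$, so it contains $W_1$ if and only if it contains $T$. Thus the exact covers of the new layout correspond to the perfect matchings.

Place the private clients at their facilities. All facilities lie at distinct integer points on the lines of the enlarged grid. There are three kinds of clients.

- A private client is at distance 0 from its facility and at least 1 from the others.
- A client at the midpoint of a unit segment is at distance $1/2$ from its near facilities and at least $\sqrt5/2$ from the others.
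- A client at position 0 or 5 of a path is at distance 1 from its near facilities and at least 2 from the others.

In each case the difference is at least $1/2$. After scaling by $2M$, the Euclidean distances realize the layout, and Lemma 2 completes the proof. □

## 4 The algorithm

We now show that Theorem 1 accounts for all hard functions. It is convenient to solve a more general problem. We are given a graph $G=(V,E)$ without isolated vertices, edge weights $w$, and a nearly convex function $f_v$ on $\{0,\dots,d_E(v)\}$ for each vertex. Here $d_F(v)$ is the degree of $v$ in the edge set $F$. We seek $F\subseteq E$ minimizing
$$\operatorname{cost}(F)=\sum_{e\in F}w(e)+\sum_{v\in V}f_v(d_F(v)).$$

**Definition 3.** *The* run *$R_v(x)$ is the set of all $y\equiv x\pmod 2$ such that every integer of the other parity between $x$ and $y$ is a peak of $f_v$. An edge set $H$ is a* neighbor *of $F$ if $d_H(v)\in R_v(d_F(v))$ for all but at most two vertices $v$.*

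The run $R_v(x)$ is a progression with difference 2 that contains $x$. By the second part of Lemma 1, $f_v$ is convex along it. The algorithm inserts the edges one at a time, and moves to a cheapest neighbor after each insertion.

**Algorithm B:** exact algorithm for nearly convex costs
**Input:** A graph with edges $e_1,\dots,e_m$, weights $w$, and nearly convex functions $f_v$.
**Output:** An edge set $F$ of minimum cost.
**begin**
1  **let** $F=\emptyset$
2  **for** $t=1,\dots,m$
3    **for** each set $U$ of at most two vertices and each choice of degrees $x_v$, $v\in U$
4      **let** $P_v=\{x_v\}$ for $v\in U$, and $P_v=R_v(d_F(v))$ for $v\notin U$
5      find a cheapest $H\subseteq\{e_1,\dots,e_t\}$ with $d_H(v)\in P_v$ for all $v$, if one exists
6    **let** $F$ be the cheapest set found in this round
**end**

Line 5 is a known matching problem. We include the reduction, which is a weighted form of Tutte's construction [20].

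**Lemma 3.** *Line 5 requires one computation of a minimum weight perfect matching.*

*Proof.* Let $d$ be the degree of $v$ in $\{e_1,\dots,e_t\}$. Discard the elements of $P_v$ above $d$. If none remain, there is no solution. Otherwise write $P_v=\{a,a+2,\dots,b\}$.

For each edge $e=uv$, make two nodes $e_u,e_v$ and join them with weight $w(e)$. For each vertex $v$, make $d-a$ inner nodes and join each of them to all $d$ nodes $e_v$ with weight 0. Choose $(b-a)/2$ disjoint pairs of these inner nodes, and join the $s$-th pair with weight $f_v(a+2s)-f_v(a+2s-2)$. By convexity along $P_v$, these weights are nondecreasing in $s$.

Given a perfect matching, let $H$ contain the edges $e=uv$ for which $e_u$ is matched to $e_v$. If the matching uses $s$ pairs at $v$, then $d_H(v)=a+2s$, and these pairs weigh at least $f_v(a+2s)-f_v(a)$. Conversely, every feasible $H$ extends to a perfect matching that uses the first $s$ pairs at each vertex and attains this bound. The two optima therefore differ by a known constant. □

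To analyze the algorithm we need the following result. Given sets $B_v$ of integers, a *$B$-factor* is an edge set $H$ with $d_H(v)\in B_v$ for all $v$. Call two $B$-factors $F,H$ *close* if, for all but at most two vertices $v$, there is no $x$ such that $x$ and $x+1$ both belong to $B_v$ and both lie in the closed interval between $d_F(v)$ and $d_H(v)$.

**Fact 1** (Dudycz and Paluch [5]; Kobayashi [14]). *Suppose that successive elements of each $B_v$ differ by at most 2. For any integer edge weights, if a $B$-factor $F$ does not have minimum weight, then some $B$-factor close to $F$ has smaller weight.*

Fact 1 concerns linear objectives, whereas ours is not linear. We apply it to sets $B_v$ cut out by chords between the current solution and an optimal one. These sets appear only in the analysis.

**Lemma 4.** *Let $e\in E$, and let $F$ have minimum cost among the subsets of $E\setminus\{e\}$. Then some neighbor of $F$ has minimum cost among all subsets of $E$.*

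*Proof.* Let $F^*\subseteq E$ be optimal. If $e\notin F^*$, then $F$ is optimal, and $F$ is its own neighbor. So assume $e\in F^*$.

For each $v$, let $I_v$ be the set of integers between $d_F(v)$ and $d_{F^*}(v)$, inclusive. Let $\ell_v$ be the chord of $f_v$ on $I_v$. If the two degrees are equal, let $\ell_v$ be the constant $f_v(d_F(v))$. Define
$$B_v=\{x\in I_v:f_v(x)\le\ell_v(x)\},\qquad \Lambda(H)=\sum_{e'\in H}w(e')+\sum_v\ell_v(d_H(v)).$$
The function $\Lambda$ is affine in the incidence vector $\chi_H$. Every $B$-factor satisfies $\operatorname{cost}(H)\le\Lambda(H)$. Both $F$ and $F^*$ are $B$-factors, and equality holds for them.

By the first part of Lemma 1, the sets $B_v$ satisfy the hypothesis of Fact 1, and every integer that $B_v$ skips is a peak. Let $\mathcal N$ be the set of $B$-factors close to $F$. For $H\in\mathcal N$ and all but at most two vertices $v$, the set $B_v$ passes from $d_F(v)$ to $d_H(v)$ in steps of 2, skipping only peaks. Hence every member of $\mathcal N$ is a neighbor of $F$.

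We claim that there are numbers $\mu_H\ge0$ with
$$\chi_{F^*}-\chi_F=\sum_{H\in\mathcal N}\mu_H(\chi_H-\chi_F). \tag{2}$$
Otherwise, Farkas' lemma gives integer edge weights under which $F^*$ is lighter than $F$ and no member of $\mathcal N$ is lighter than $F$. This contradicts Fact 1.

The coordinate $e$ of (2) reads $\sum_{H\ni e}\mu_H=1$. If $H\in\mathcal N$ does not contain $e$, the choice of $F$ gives
$$\Lambda(H)\ge\operatorname{cost}(H)\ge\operatorname{cost}(F)=\Lambda(F).$$
Apply the linear part of $\Lambda$ to (2) and drop these nonnegative terms. We obtain
$$\Lambda(F^*)-\Lambda(F)\ \ge\ \sum_{H\in\mathcal N,\ H\ni e}\mu_H\big(\Lambda(H)-\Lambda(F)\big).$$
The right side is a weighted average. Therefore some $H\in\mathcal N$ has $\operatorname{cost}(H)\le\Lambda(H)\le\Lambda(F^*)=\operatorname{cost}(F^*)$. □

**Theorem 2.** *For nearly convex functions, Algorithm B finds an edge set of minimum cost with $O(m^3)$ matching computations on graphs with $O(m)$ nodes. In particular, generalized facility location with nearly convex functions is solvable in polynomial time, for arbitrary connection costs.*

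*Proof.* By Lemma 4 and induction, after round $t$ the set $F$ is optimal among the subsets of $\{e_1,\dots,e_t\}$. There are $O(m)$ pairs of a vertex and a possible degree, so each round executes line 5 at most $O(m^2)$ times.

For facility location, take the complete bipartite graph between facilities and clients, with weights $c_{ij}$. Give each client the convex function $P|x-1|$, where $P$ exceeds the cost of some solution. Every client has degree 1 in an optimal edge set, so this set is an optimal assignment. □

Theorems 1 and 2 give the classification.

**Corollary 1.** *Let $\Gamma$ be a set of functions from $\mathbb N$ to $\mathbb N$, and assume P ≠ NP. Generalized facility location with cost functions from $\Gamma$ is solvable in polynomial time if and only if every member of $\Gamma$ is nearly convex. The same holds when the connection costs are required to be metric.*

## 5 Functions close to concave

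Following [10], a function $f$ is *$c$-close concave* if $g/c\le f\le g$ for some concave $g:\mathbb N\to\mathbb N$. Such a $g$ is nondecreasing. Hence the least nondecreasing concave majorant of $f$ on $\{0,\dots,n\}$ lies between $f$ and $cf$. Replacing $f$ by this majorant and using the reduction of [10, Theorem 3], the algorithm of [11] gives the factor $c\alpha_*$ for metric instances.

Our lower bound gives a discount to facilities that are full. A solution that opens extra facilities cannot fill them all.

Let $y(\theta)=e^{-\theta}+\theta-1$, which increases from 0 to $1/e$ on $[0,1]$. For $c\ge1$, consider the equation
$$c\ln\frac1{y(\theta)}-(c-1)\theta=1+2y(\theta). \tag{3}$$
On $(0,1]$ the left side decreases from infinity to 1, and the right side increases from 1 to $1+2/e$. There is thus a unique root $\theta_c\in(0,1)$. Define
$$\rho(c)=1+2y(\theta_c).$$

For $c=1$, equation (3) gives $\rho(1)=\alpha_*$. Since $\ln(1/y(\theta))>1>\theta$ on $(0,1)$, the left side of (3) increases strictly with $c$, and so does $\rho(c)$. Solving (3) for $c$ gives
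$$c=\frac{1+2y(\theta)-\theta}{\ln(1/y(\theta))-\theta},$$
which is a smooth function on $(0,1)$. It follows that $\rho(c)\to1+2/e$ as $c\to\infty$, and that $\rho(c)-\alpha_*=\Omega(c-1)$ for $1\le c\le2$.

| $c$ | 1 | 1.1 | 1.5 | 2 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\rho(c)$ | 1.46 | 1.48 | 1.54 | 1.58 | 1.70 | 1.73 |

**Table 1.** The lower bound for $c$-close concave functions, rounded down

We use Feige's hardness theorem for maximum coverage [7], in the form given by Feige, Lovász and Tetali [8].

**Fact 2.** *Fix $\epsilon>0$ and $\gamma_{\max}\ge1$. Given a universe of $n=st$ elements and a family of subsets of size $s$, it is NP-hard to distinguish the following cases.*

- *(Yes) Some $t$ sets partition the universe.*
- *(No) For every $\gamma\le\gamma_{\max}$, any $\gamma t$ sets cover at most $(1-e^{-\gamma}+\epsilon)n$ elements.*

The bound is usually written with $(1-1/t)^{\gamma t}$ in place of $e^{-\gamma}$. The difference is absorbed in $\epsilon$, because instances with bounded $t$ can be decided by enumeration.

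**Theorem 3.** *For every rational $c>1$ and every $\rho<\rho(c)$, it is NP-hard to approximate the metric problem with $c$-close concave functions within $\rho$. This holds even if all facilities of an instance have the same function.*

*Proof.* Write $\theta=\theta_c$, $y_0=y(\theta)$ and $\gamma_0=\ln(1/y_0)$. Put
$$Q=\frac c{y_0}+\frac{c-1}{1-e^{-\theta}},\qquad \phi=\frac2Q,\qquad \gamma_{\max}=2+\frac2\phi .$$
Take an instance of Fact 2 and a rational $\phi'\in[\phi,\phi+\epsilon]$.

The elements are the clients, and the sets are the facilities. A client is at distance 1 from the sets that contain it and at distance 3 from the other sets. All remaining distances between distinct points are 2. Every facility has the function
$$f(x)=\begin{cases}0&\text{if }x=0,\\ c\phi's&\text{if }0<x<s,\\ \phi's&\text{if }x\ge s.\end{cases}$$
This function is $c$-close concave, as we see by taking $g(0)=0$ and $g(x)=c\phi's$ for $x>0$. A common scaling makes all costs integers. In the Yes case there is a solution of cost at most $(1+\phi+\epsilon)n$.

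Consider any solution in the No case. Suppose it uses $\gamma t$ facilities, of which $\beta t$ are *full*, meaning that their load is at least $s$. Then $\beta\le\min(1,\gamma)$. Suppose $un$ clients are served at distance 3. The cost per client is at least
$$1+2u+\phi\big(c\gamma-(c-1)\beta\big). \tag{4}$$
If $\gamma>\gamma_{\max}$, this exceeds $\phi\gamma>2(1+\phi)>\rho(c)(1+\phi)$. So assume $\gamma\le\gamma_{\max}$.

Applying Fact 2 to all used facilities gives $u+\epsilon\ge e^{-\gamma}$. The full facilities serve at most $(1-e^{-\beta}+\epsilon)n$ clients at distance 1, and the other facilities serve at most $(1-\beta)n$ clients in total. Hence also $u+\epsilon\ge y(\beta)$.

The functions $e^{-\gamma}$ and $y(\beta)$ are convex. Bounding them by their tangents at $\gamma_0$ and $\theta$, we get
$$\gamma\ge\gamma_0-\frac{u+\epsilon-y_0}{y_0},\qquad \beta\le\theta+\frac{u+\epsilon-y_0}{1-e^{-\theta}}.$$
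Together with (3), these inequalities give
$$c\gamma-(c-1)\beta\ \ge\ \rho(c)-Q(u+\epsilon-y_0).$$
Since $\phi Q=2$, the expression (4) is at least
$$1+2y_0+\phi\rho(c)-2\epsilon=\rho(c)(1+\phi)-2\epsilon.$$
For small enough $\epsilon$, the ratio between the two cases exceeds $\rho$. □

Thus, unless P = NP, the best factor is $\alpha_*+\Theta(c-1)$ as $c\to1$. We do not know its exact value for any $c>1$.

## 6 General connection costs

For non-metric connection costs, the same reduction to the classical problem can be followed by Hochbaum's greedy algorithm [12]. This gives the factor $c(1+\ln n)$ for $c$-close concave functions. Here the whole factor $c$ is necessary.

**Theorem 4.** *For every fixed rational $c\ge1$ and $0<\epsilon<1$, it is NP-hard to approximate the non-metric problem with $c$-close concave functions within $(1-\epsilon)c\ln n$.*

*Proof.* For every $\epsilon'>0$, set cover on $N$ elements is NP-hard to approximate within $(1-\epsilon')\ln N$ [4]. Given a set cover instance, try all values $t\le N$, and consider the one equal to the optimum. Put $s=\lceil N/t\rceil$.

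Make a facility for each set, with $f(0)=0$, $f(x)=c$ for $0<x<s$, and $f(x)=1$ for $x\ge s$. After scaling to integers, this function is $c$-close concave. Make a client for each element. Its connection cost is 0 to the sets that contain it, and more than $ct\ln(3N)$ to the others. Add $st$ further clients with connection cost 0 to every facility. Then $n\le3N$.

An optimal cover, with $s$ of the added clients assigned to each of its sets, gives a solution of cost $t$. A solution within the stated factor therefore costs at most $(1-\epsilon)ct\ln(3N)$. It uses only connections of cost 0, so its facilities form a cover.

At most $n/s\le2t$ of these facilities have load at least $s$, and each of the others costs $c$. The cover thus has at most $2t+(1-\epsilon)t\ln(3N)$ sets. For large $N$ this is less than $(1-\epsilon/2)t\ln N$. □

For $c>1$, Theorem 4 is incompatible with [10, Theorem 6] unless P = NP. The proof of that theorem applies [10, Lemma 2] to arbitrary functions. However, a facility with $l$ clients charges $f(l+k)-f(l)$ for $k$ more, and without concavity this can exceed $f(k)$.

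A small example shows the failure directly. Take two clients and two facilities, both with $f(0)=0$, $f(1)=1$ and $f(2)=D+1$, where $D$ is large. Let $c_{11}=0$, $c_{12}=c_{21}=1$ and $c_{22}=D$. The greedy algorithm of [10] first connects client 1 to facility 1, and ends with cost $D+2$. The optimum is 4.

## References

1. N. Apollonio and A. Sebő. Minconvex factors of prescribed size in graphs. *SIAM Journal on Discrete Mathematics*, 23, 2009.
2. G. Cornuéjols. General factors of graphs. *Journal of Combinatorial Theory, Series B*, 45:185–198, 1988.
3. A. Deza and S. Onn. Optimization over degree sequences of graphs. *Discrete Applied Mathematics*, 296, 2021.
4. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014.
5. S. Dudycz and K. Paluch. Optimal general matchings. In *Proceedings of WG*, 2018. Revised full version, arXiv:1706.07418.
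6. M. E. Dyer and A. M. Frieze. Planar 3DM is NP-complete. *Journal of Algorithms*, 7:174–184, 1986.
7. U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.
8. U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40:219–234, 2004.
9. S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms*, 31:228–248, 1999.
10. M. Hajiaghayi, M. Mahdian, and V. S. Mirrokni. The facility location problem with concave cost functions. Manuscript, MIT Laboratory for Computer Science. Theorem numbers refer to this version.
11. M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.
12. D. S. Hochbaum. Heuristics for the fixed cost median problem. *Mathematical Programming*, 22:148–162, 1982.
13. K. Jain, M. Mahdian, and A. Saberi. A new greedy approach for facility location problems. In *Proceedings of STOC*, 2002.
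14. Y. Kobayashi. Optimal general factor problem and jump system intersection. In *Proceedings of IPCO*, 2023.
15. L. Lovász. The factorization of graphs. II. *Acta Mathematica Academiae Scientiarum Hungaricae*, 23:223–246, 1972.
16. M. Mahdian and M. Pál. Universal facility location. In *Proceedings of ESA*, 2003.
17. OpenAI. The approximation threshold for metric k-median. Preprint, 2026.
18. E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4:133–157, 1994.
19. S. Shao and S. Živný. A strongly polynomial-time algorithm for weighted general factors with three feasible degrees. In *Proceedings of ISAAC*, 2023.
20. W. T. Tutte. A short proof of the factor theorem for finite graphs. *Canadian Journal of Mathematics*, 6:347–352, 1954.
21. L. G. Valiant. Universality considerations in VLSI circuits. *IEEE Transactions on Computers*, C-30:135–140, 1981.
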